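# A Short Convergence Proof for the Method of Multipliers in Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsekas showed that the method of multipliers for convex programming remains convergent when its stepsize varies in a closed subinterval of $(0,2c)$, where $c$ is the penalty parameter. He treated exact minimization and, under differentiability and strong convexity assumptions, approximate minimization, with or without truncation to a box containing a Lagrange multiplier. This short paper derives all three results from one elementary inequality, used twice. The convergence argument needs no duality theory, subgradients, or optimality conditions for the subproblems. It assumes that a solution and a Lagrange multiplier exist, dispenses with the original boundedness hypothesis on the iterates, and gives convergence of the whole multiplier sequence.**

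## I. Introduction

The method of multipliers of Hestenes [7] and Powell [9] alternates between minimizing an augmented Lagrangian and correcting a multiplier estimate. The usual stepsize of the correction is the penalty parameter $c$. Bertsekas [1] proved that, for convex programs with nonempty compact solution and multiplier sets, any stepsizes in $[\delta c,2(1-\delta)c]$, $0<\delta\le\frac12$, may be used. His proof shows that an augmented dual functional increases. It relies on earlier results about the smoothness and the maximizing points of that functional [8], [11]. Approximate minimization requires further boundedness and Lipschitz estimates, and truncation requires a separate limiting argument.

Later proofs show that the distance to a Lagrange multiplier decreases. One may identify the method with the proximal point algorithm for the dual problem [12] and invoke the convergence theory of its relaxed form [3], [6], which covers exact minimization and summable errors. The most direct argument known to us for the full range of stepsizes writes the optimality condition of the subproblem as a subgradient relation. It then applies monotonicity and identifies the limit through semicontinuity of the dual functional. Eckstein and Yu [5], extending [4], carry this out with an error criterion involving an auxiliary sequence. Closest to the present paper is the analysis of Xu [13], who compares only the values of the augmented Lagrangian at the current point and at a solution. His results are for stepsizes at most $c$.

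The purpose of this short paper is to show that comparing values is enough for all of [1, Propositions 1–3], provided the comparison point may move along a segment ending at a solution. The resulting inequality, (6) below, gives both the decrease of the distance and the identification of the limit. It replaces the optimality condition, the monotonicity argument, and the dual semicontinuity argument, and it absorbs the minimization error as well. The other ingredients are classical: the slack variable form of the augmented Lagrangian [2], the decreasing distance (Fejér) argument, and the estimate of a strongly convex minimization error by the gradient, used in this setting in [8], [12]. Moving along a segment is itself the usual way of deriving optimality conditions. The simplification comes from stopping at a fixed fraction of the segment, matched to the error tolerance.

## II. The Method of Multipliers in Slack Variable Form

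Let $f_0,f_1,\ldots,f_m:R^n\to R$ be convex, let $X\subset R^n$ be closed and convex, and write $f=(f_1,\ldots,f_m)$. Vector inequalities are understood coordinatewise. The problem is

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f(x)\le 0. \tag{1}$$

A *Lagrange multiplier* is a vector $y\ge0$ for which $\inf_{x\in X}\{f_0(x)+\langle y,f(x)\rangle\}$ equals the optimal value. The following is assumed throughout.

*Assumption 1:* Problem (1) has a solution $x^*$ and at least one Lagrange multiplier.

Subtracting a constant from $f_0$, we take $f_0(x^*)=0$. For fixed $c>0$ and $y\in R^m$, the augmented Lagrangian and its infimum are

$$F(x,y)=f_0(x)+\frac1{2c}\sum_{i=1}^m\Big[\max\{0,y^i+cf_i(x)\}^2-(y^i)^2\Big],\qquad g_c(y)=\inf_{x\in X}F(x,y). \tag{2}$$

Let $C=\{(x,p)\mid x\in X,\ p\ge f(x)\}$. Three properties follow directly from the definitions.

*Property 1:* We have

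$$F(x,y)=\min_{p\ge f(x)}\Big\{f_0(x)+\langle y,p\rangle+\frac c2\|p\|^2\Big\}, \tag{3}$$

and the minimum is attained at the vector $p(x,y)$ with coordinates

$$p^i(x,y)=\max\{-y^i/c,\ f_i(x)\}. \tag{4}$$

To see this, complete the square in each coordinate.

*Property 2:* A vector $y\in R^m$ is a Lagrange multiplier if and only if

$$f_0(x)+\langle y,p\rangle\ge0\qquad\text{for all }(x,p)\in C. \tag{5}$$

Necessity is clear. Conversely, in (5), letting $p^i\to\infty$ gives $y^i\ge0$. Taking $p=f(x)$ shows that $\inf_X\{f_0+\langle y,f\rangle\}\ge0$, and the point $x^*$ gives equality.

*Property 3:* For all $y\in R^m$, $(x,p)\in C$, and $0\le t\le1$,

$$g_c(y)\le t\,[f_0(x)+\langle y,p\rangle]+\frac c2\,t^2\|p\|^2. \tag{6}$$

Indeed, by convexity the point $z=(1-t)x^*+tx$ lies in $X$ and satisfies $f_0(z)\le tf_0(x)$ and $f(z)\le tp$. Now bound $F(z,y)$ by using $tp$ in (3).

Let $Y\subset R^m$ be a closed convex set containing a Lagrange multiplier, and let $P$ be the Euclidean projection on $Y$. Recall that $P$ does not increase distances. Starting from any $y_0\in R^m$, the method chooses an exact or approximate minimizer $x_k\in X$ of $F(\cdot,y_k)$ and sets

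$$y_{k+1}=P(y_k+a_kp_k),\qquad p_k=p(x_k,y_k), \tag{7}$$

$$\delta c\le a_k\le2(1-\delta)c, \tag{8}$$

where $0<\delta\le\frac12$ is fixed. In [1], $Y$ is either $R^m$ or a box. For a box, $P$ truncates each coordinate.

## III. Convergence Results

The entire convergence argument is contained in the first proposition.

*Proposition 1:* Let Assumption 1 hold, and let $Y$ be a closed convex set containing a Lagrange multiplier. Suppose that $x_k\in X$ and $y_k$ satisfy (7), (8), and that for some $\sigma\in(0,\delta)$ and all sufficiently large $k$,

$$F(x_k,y_k)-g_c(y_k)\le\frac c2\,\sigma^2\|p_k\|^2. \tag{9}$$

Then $\{y_k\}$ converges to a Lagrange multiplier.

*Proof:* Discarding finitely many terms, we may assume that (9) holds and $y_k\in Y$ for all $k$. Put $\ell_k=f_0(x_k)+\langle y_k,p_k\rangle$, so that $F(x_k,y_k)=\ell_k+\frac c2\|p_k\|^2$. By (9), and by (6) with $(x,p)=(x_k,p_k)$ and $t=1-\sigma$,

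$$\ell_k+\frac c2(1-\sigma^2)\|p_k\|^2\ \le\ g_c(y_k)\ \le\ (1-\sigma)\ell_k+\frac c2(1-\sigma)^2\|p_k\|^2. \tag{10}$$

Comparing the two ends gives $\sigma\ell_k\le-\sigma(1-\sigma)c\|p_k\|^2$. Hence, by (5), every Lagrange multiplier $y^*\in Y$ satisfies

$$\langle y_k-y^*,p_k\rangle\le\ell_k\le-(1-\sigma)c\|p_k\|^2. \tag{11}$$

Using (7), (11), and (8) in turn,

$$\begin{aligned}
\|y_{k+1}-y^*\|^2&\le\|y_k-y^*+a_kp_k\|^2\\
&\le\|y_k-y^*\|^2-a_k[2(1-\sigma)c-a_k]\,\|p_k\|^2\\
&\le\|y_k-y^*\|^2-2\delta(\delta-\sigma)c^2\|p_k\|^2.
\end{aligned} \tag{12}$$

Thus $\{y_k\}$ is bounded and $p_k\to0$.

Let $\bar y\in Y$ be a limit point of $\{y_k\}$. By (10) and (11), $g_c(y_k)\ge\ell_k\ge\langle y_k-y^*,p_k\rangle$, and the last quantity tends to zero. Setting $y=y_k$ in (6) and passing to the limit along a subsequence therefore gives

$$0\le t\,[f_0(x)+\langle\bar y,p\rangle]+\frac c2\,t^2\|p\|^2\qquad\text{for all }(x,p)\in C,\ 0<t\le1.$$

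Divide by $t$ and let $t\to0$. The result is (5), so $\bar y$ is a Lagrange multiplier. By (12) with $y^*=\bar y$, the sequence $\|y_k-\bar y\|$ is nonincreasing. Since a subsequence tends to zero, $y_k\to\bar y$. Q.E.D.

For approximate minimization, [1, Assumptions 3 and 4] imposes the following.

*Assumption 2:* $X=R^n$, each of $f_0,\ldots,f_m$ is differentiable, and there is a $q>0$ such that for all $x,x',y$,

$$F(x',y)\ge F(x,y)+\langle\nabla_xF(x,y),x'-x\rangle+\frac q2\|x'-x\|^2. \tag{13}$$

The termination criterion used there is

$$\|\nabla_xF(x_k,y_k)\|\le r_k\|y_{k+1}-y_k\|,\qquad 0\le r_k\to0. \tag{14}$$

*Proposition 2:* Under Assumption 1, a sequence $\{y_k\}$ generated by (7), (8) converges to a Lagrange multiplier in each of the following cases.

a) $Y=R^m$, and each $x_k$ minimizes $F(\cdot,y_k)$ over $X$.

b) $Y=R^m$, and Assumption 2 and (14) hold.

c) $Y=\{y\mid 0\le y^i\le A^i,\ i=1,\ldots,m\}$ contains a Lagrange multiplier, and Assumption 2 and (14) hold.

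*Proof:* We verify (9) with $\sigma=\delta/2$. In case a) its left side is zero. In cases b) and c), for $k\ge1$ we have $y_k\in Y$, so $\|y_{k+1}-y_k\|\le a_k\|p_k\|\le2c\|p_k\|$. Minimizing both sides of (13) over $x'$ and applying (14),

$$F(x_k,y_k)-g_c(y_k)\le\frac1{2q}\|\nabla_xF(x_k,y_k)\|^2\le\frac{2c^2r_k^2}{q}\|p_k\|^2.$$

Since $r_k\to0$, (9) holds for all large $k$. Q.E.D.

Cases a), b), and c) give Propositions 1, 2, and 3 of [1], respectively. Those propositions concern limit points, and the second assumes that $\{y_k\}$ is bounded. The proof of c) is unchanged if $y_{k+1}$ in (14) is read as the vector before truncation. Since only the tail of the sequence matters, the results also cover the eventually constant penalty parameters mentioned in [1].

One point of translation remains. In [1] the exact iteration is written $y_{k+1}=y_k+a_k\nabla g_c(y_k)$. The existence of $x_k$ and the identity $\nabla g_c(y_k)=p_k$ are quoted there from [8], [11]. These known facts were not used above, but we prove them so that the gradient formulation is also covered without appeal to those papers.

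*Proposition 3:* Let Assumption 1 hold, and let the solution set of (1) be bounded. Then for every $y$ the function $F(\cdot,y)$ has a minimizer over $X$, the function $g_c$ is differentiable at $y$, and $\nabla g_c(y)=p(\hat x,y)$ for every minimizer $\hat x$.

*Proof:* By (3), $g_c(y)$ is the infimum over $C$ of the continuous convex function $\phi(x,p)=f_0(x)+\langle y,p\rangle+\frac c2\|p\|^2$. The set $S=\{(x,p)\in C\mid\phi(x,p)\le0\}$ is closed and convex and contains $(x^*,0)$. If $y^*$ is a Lagrange multiplier, (5) gives $\langle y-y^*,p\rangle+\frac c2\|p\|^2\le0$ on $S$, so $p$ is bounded there. An unbounded closed convex set in a Euclidean space contains a half-line starting at each of its points [10, Theorem 8.4]. A half-line in $S$ starting at $(x^*,0)$ would have $p=0$ throughout, and so would give a half-line of solutions of (1). Hence $S$ is compact and the infimum is attained.

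Let $\hat x$ be a minimizer and $\hat p=p(\hat x,y)$. For $(x,p)\in C$, evaluating $\phi$ at the midpoint of $(x,p)$ and $(\hat x,\hat p)$ gives

$$g_c(y)\le\tfrac12\phi(x,p)+\tfrac12g_c(y)-\tfrac c8\|p-\hat p\|^2,$$

that is, $\phi(x,p)\ge g_c(y)+\frac c4\|p-\hat p\|^2$, with equality at $(\hat x,\hat p)$. Add $\langle h,p\rangle$ to both sides and take the infimum over $C$. This yields

$$-\|h\|^2/c\le g_c(y+h)-g_c(y)-\langle h,\hat p\rangle\le0\qquad\text{for all }h\in R^m,$$

so $\nabla g_c(y)=\hat p$. Q.E.D.

## IV. Stepsize and Accuracy in the Method of Multipliers

The choice of $t$ in (10) is what produces the full interval of stepsizes. The choice $t=0$ is the comparison with a solution used in [13]. Even for exact minimization it yields only $\ell_k\le-\frac c2\|p_k\|^2$, which controls the distance to $y^*$ only for $a_k\le c$. Taking $t$ near $1$ recovers the missing factor of two, and $t=1-\sigma$ leaves room for the error in (9).

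Criterion (9) can be tested when a suitable lower bound on $g_c(y_k)$ is available, as it is under Assumption 2. Its tolerance $\sigma$ need not tend to zero. The following example shows that the restriction $\sigma<\delta$ in Proposition 1 cannot be relaxed to $\sigma\le\delta$.

Take $X=Y=R$, $c=1$, and the problem of minimizing $-x$ subject to $x\le0$. The only Lagrange multiplier is $1$, and (3) gives $g_1(y)=-\frac12(y-1)^2$. Let

$$y_0=0,\qquad a_k=2(1-\delta),\qquad x_k=\frac{1-y_k}{1-\delta}.$$

If $y_k\in\{0,2\}$, then $x_k\ge-y_k$ because $\delta\le\frac12$. Hence $p_k=x_k$, and

$$F(x_k,y_k)-g_1(y_k)=\tfrac12(p_k+y_k-1)^2=\tfrac12\delta^2p_k^2,\qquad y_{k+1}=2-y_k.$$

Thus (9) holds at every step with $\sigma=\delta$, while $y_k$ alternates between $0$ and $2$, neither of which is a Lagrange multiplier.
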